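# Sharp Guarantees for Deep Embedding Losses Under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings are often trained on labels that are partly wrong. Le and Odobez showed that the unhinged triplet loss tolerates uniform label noise, provided one model is optimal for the positive pairs and for the negative pairs separately. We remove this assumption and give a necessary and sufficient condition for a triplet loss to be tolerant. The usual hinge triplet loss violates the condition. Nevertheless, for expressive models in dimension $d$, its noisy minimizers misrank at most a fraction $1/d$ of the clean triplets at every noise rate below chance. The underlying risk bound is tight up to a factor of 4. Finally, we determine the minimax rate of learning an embedding from a finite noisy sample, up to absolute constants, in the sample size, the noise rate, the number of classes and the size of the model family.

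## 1. Introduction

An embedding should place samples of one class close together and samples of different classes far apart. Triplet loss [2] and marginal loss [3] train such maps using only the equalities between labels. When labels are collected automatically, a single wrong label corrupts many pairs and triplets.

Le and Odobez [1] studied this problem for $K$ classes and uniform noise of rate $p$. Their main result (Proposition 1 there) says that a clean minimizer of the *unhinged* triplet risk also minimizes the noisy risk. It requires one negative per positive pair, and a model that minimizes the positive and the negative sums separately. The proof takes equal class sizes and large $K$, and averages over the noise. For the hinge loss they argue informally for a threshold involving a constant that is not computed. This leaves the following question:

*Which embedding losses tolerate label noise, how much does the hinge lose, and how many noisy samples are needed?*

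Write $\lambda=1-\frac{Kp}{K-1}$. For $0<p<1-1/K$ we prove:

- A triplet loss whose risk depends on the labels is tolerant **if and only if** its average over the six orderings of a triplet is constant (Proposition 1). No assumption on the minimizer or on the class sizes is needed. Pair losses obey a similar criterion (Proposition 3).
- For the hinge loss with margin $\alpha$ and expressive models, every noisy minimizer has clean risk at most $\alpha\tau$. Here $\tau\le 1/d$ is explicit and vanishes for $K\le d$. No bound below $\alpha\tau/4$ holds at all noise rates (Proposition 2).
- With $n$ samples, balanced classes and $M$ candidate embeddings, the minimax excess risk has order
$$\min\Big\{1,\ \sqrt{\frac{\log M}{n\lambda^2}}+\frac{\sqrt{K\log M}}{n\lambda^2}\Big\}.$$
Minimizing a tolerant loss over the observed triplets attains this rate without knowledge of $p$ (Proposition 4).

## 2. Related work

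In classification, a loss whose sum over the labels is constant tolerates uniform noise [4, 5]. Examples include the ramp loss [4] and the unhinged loss [6], and any loss can be symmetrized [7]. Minimax bounds for noisy classification appear in [15]. For bipartite ranking, Charoenphakdee et al. [8] write the noisy risk as a multiple of the clean risk plus terms in the symmetrized loss. They also note that the hinge is symmetric inside its margin. Our identities (2) and (4) carry these two ideas over to triplets.

For embeddings, the noise induced on pairs is computed in [1, 9], and a robust contrastive loss is proposed in [10]. The most general tolerance result we know is that of Cui et al. [11]. For balanced classes and negatives drawn regardless of their labels, they prove that a contrastive loss is tolerant for $p<1-1/K$ if its risk on independent samples is constant. We prove the converse. We also prove sufficiency for unequal classes and for negatives chosen by their noisy labels. Levi et al. [12] show that label noise makes minimizers of the hinge triplet loss, with squared distances, collapse each class to a point. This is the closest work to Proposition 2, but it gives no bound on the clean risk when $K>d$.

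For clean labels, Hieu and Ledent [13] bound the excess contrastive risk at the rate $\sqrt{K/n}$ for balanced classes, and they refine the analysis for many classes in [14]. Their work covers more general losses and models. We know of no earlier matching upper and lower bounds for triplet learning under label noise. Our upper bound uses the U-statistic decomposition familiar from ranking [16], and part of our lower bound adapts Paninski's construction for uniformity testing [17].

## 3. Preliminary

### 3.1 Deep embedding learning

Let $(x,y)\sim P$ with $y\in\{1,\dots,K\}$ and $K\ge2$. We call $P$ *balanced* if $y$ is uniform. An embedding $f$ maps inputs to the unit sphere $\mathbb S\subset\mathbb R^d$, where $d\ge2$. For independent draws $(x_i,y_i)$, put
$$z_i=f(x_i),\qquad d_{ij}=\|z_i-z_j\|,\qquad \delta_{ij}=\mathbf 1\{y_i=y_j\},$$
$$\delta_{123}=\delta_{12}\delta_{13},\qquad \chi=\delta_{12}-\delta_{123}=\mathbf 1\{y_1=y_2\ne y_3\}.$$

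A *triplet loss* is a bounded measurable function $\ell(z_1,z_2,z_3)$ of an anchor, a positive and a negative. Its clean risk is
$$R(f)=\mathbb E[\chi\,\ell(z_1,z_2,z_3)]/Z,\qquad Z=\mathbb E\chi>0 .$$
For balanced $P$, this is the risk of drawing one random negative per positive pair. The main examples are $\ell=\varphi(d_{13}-d_{12})$. The hinge loss has $\varphi(u)=[\alpha-u]_+$, and the unhinged loss has $\varphi(u)=2+\alpha-u$. Throughout, $0<\alpha\le1$.

### 3.2 Label noise

Independently for each draw, the observed label $\hat y$ equals $y$ with probability $1-p$ and equals each other label with probability $p/(K-1)$. We assume $p<1-1/K$, since at $p=1-1/K$ the observed labels carry no information. Equivalently, the label is kept with probability $\lambda\in(0,1]$ and is otherwise redrawn uniformly from all $K$ labels.

A hat on an indicator means that it is computed from the observed labels. The noisy risk is $\hat R(f)=\mathbb E[\hat\chi\,\ell]/Z$. The normalizing constant has no effect on its minimizers.

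**Definition 1.** A loss is *tolerant* at rate $p$ if $R$ and $\hat R$ have the same minimizers for every $P$ and every family $\mathcal F$ of embeddings. It is *reversed* at rate $p$ if some finite balanced training set, taken as $P$, admits two embeddings with $R(f)<R(f')$ and $\hat R(f)>\hat R(f')$.

A reversed loss is not tolerant, as $\mathcal F=\{f,f'\}$ shows.

### 3.3 Relationship between sample noise and triplet noise

**Lemma 1.** Let $q=(1-\lambda^2)/K$. Conditionally on the inputs and the true labels,
$$\mathbb E\hat\delta_{12}=\lambda^2\delta_{12}+q,\qquad \mathbb E\hat\chi=\lambda^2\chi+w(y_1,y_2,y_3).\tag{1}$$
The function $w$ is invariant under permutations of its arguments. It satisfies $w\ge(1-\lambda)^3(K-1)/K^2$, and $w\le q$ when $\delta_{123}=0$.

*Proof.* With probability $\lambda^2$ both labels of a pair are kept. Otherwise they agree with probability $1/K$. This proves the first identity. The second follows with
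$$w=q+\lambda^2\delta_{123}-\Pr(\hat y_1=\hat y_2=\hat y_3\mid y_1,y_2,y_3),$$
which shows the invariance and the upper bound. Every label triple has an ordering with $\chi=0$. For that ordering $w=\mathbb E\hat\chi$, and the event that all three labels are redrawn gives the lower bound. ∎

## 4. Triplet loss under label noise

### 4.1 Symmetric triplet losses

**Definition 2.** Let $\bar\ell$ be the average of $\ell$ over the six orderings of its arguments. We call $\ell$ *symmetric* if $\bar\ell$ is constant.

For the converse we allow more general objectives, so that mining is covered too.

**Definition 3.** A *batch loss* is a real function of $m$ embedded and labeled points. For a finitely supported balanced law $\mu$ of $(z,y)$, let $\mathcal R(\mu)$ be its mean over $m$ independent draws. Let $\mu^0$ be the product of the two marginals of $\mu$. The loss is *informative* if $\mathcal R(\mu)\ne\mathcal R(\mu^0)$ for some such $\mu$.

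A triplet loss is viewed as the batch loss $\chi\ell/Z$ with $m=3$. A loss that is not informative cannot see, on balanced data, whether the embedding is related to the labels.

**Proposition 1.**

(a) If $\ell$ is symmetric, then for every $P$ the difference $\hat R(f)-\lambda^2R(f)$ does not depend on $f$. Hence $\ell$ is tolerant at every $p<1-1/K$.

(b) If $\ell$ is informative and not symmetric, it is reversed at every $p\in(0,1-1/K)$.

(c) The loss $\varphi(d_{13}-d_{12})$ is symmetric if and only if $\varphi(u)+\varphi(-u)$ is constant on $[0,2]$. It is informative whenever $\varphi$ is nonincreasing and nonconstant on $[-2,2]$.

Part (b) rests on the following lemma.

**Lemma 2.** If a batch loss is informative and $\mathcal R$ is not constant on product laws, then the loss is reversed at every $p\in(0,1-1/K)$.

*Proof.* Noise replaces $\mu$ by $\mu^\lambda=\lambda\mu+(1-\lambda)\mu^0$, so it fixes product laws. Choose a finite set $A\subset\mathbb S$ that supports a witness of informativeness and two product laws with different risks. Let $I$ be the open interval between these two risks. On the polytope of balanced laws on $A\times\{1,\dots,K\}$, the function $\mathcal R$ is a polynomial. By continuity, each value in $I$ is the risk of a product law.

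The polynomial $D(\mu)=\mathcal R(\mu)-\mathcal R(\mu^\lambda)$ does not vanish on the whole polytope. Otherwise iteration would give $\mathcal R(\mu)=\mathcal R(\mu^{\lambda^j})\to\mathcal R(\mu^0)$ for every $\mu$. Hence $D\neq0$ on a dense subset.

Choose $\mu$ in this subset, so close to a product law with risk in $I$ that $\mathcal R(\mu)$ and $\mathcal R(\mu^\lambda)$ both lie in $I$. Choose a product law $\nu$ whose risk is strictly between them. Then
$$\big(\mathcal R(\mu)-\mathcal R(\nu)\big)\big(\mathcal R(\mu^\lambda)-\mathcal R(\nu^\lambda)\big)<0 .$$
This inequality persists when $\mu$ and $\nu$ are replaced by nearby balanced laws with rational masses.

Now draw $y$ uniformly, and draw $z\sim\mu(\cdot\mid y)$ and $z'\sim\nu(\cdot\mid y)$ independently. The input $x=(z,z',y)$ has a rational law, so it is realized by a finite balanced training set with repetitions. The embeddings $x\mapsto z$ and $x\mapsto z'$ are ranked in opposite orders by the two risks. ∎

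*Proof of Proposition 1.* (a) The three draws are exchangeable and $w$ is permutation invariant, so $\mathbb E[w\ell]=\mathbb E[w\bar\ell]$. By (1),
$$\hat R(f)=\lambda^2R(f)+\mathbb E[w\,\bar\ell(z_1,z_2,z_3)]/Z.\tag{2}$$
If $\bar\ell$ is constant, the last term does not depend on $f$.

(b) A product law with masses $\nu_i$ at points $v_i$ has risk $\sum_{ijk}\nu_i\nu_j\nu_k\,\bar\ell(v_i,v_j,v_k)$. Suppose this always equals $c$. Then the cubic form with the symmetric coefficients $\bar\ell(v_i,v_j,v_k)-c$ vanishes on the simplex, and hence on the positive orthant. Its coefficients are therefore zero, so $\ell$ is symmetric, a contradiction. Lemma 2 now applies.

(c) Exchanging $z_2$ and $z_3$ negates $d_{13}-d_{12}$, so the condition is sufficient. It is necessary because, for $\|z-z'\|=u$,
$$3\bar\ell(z,z,z')=\varphi(u)+\varphi(-u)+\varphi(0).$$

For the last claim, let $P$ be balanced and let $f$ take two values at distance $u$, coded by $\sigma(x)=\pm1$. Put
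$$\Delta_u=\tfrac12\big(\varphi(-u)-\varphi(u)\big),\qquad \Gamma_u=\tfrac12\big(\varphi(u)+\varphi(-u)\big)-\varphi(0).$$
Checking the sign patterns gives
$$\ell=\varphi(0)+\tfrac12\Gamma_u(1-\sigma_2\sigma_3)-\tfrac12\Delta_u\,\sigma_1(\sigma_2-\sigma_3).$$
Let $\bar\sigma=\mathbb E\sigma$ and $V=\operatorname{Var}(\mathbb E[\sigma\mid y])$. Given $\chi=1$, the product $\sigma_1\sigma_2$ has mean $\bar\sigma^2+V$. The other two products have mean $\bar\sigma^2-V/(K-1)$. Thus
$$R(f)=\varphi(0)+\frac{\Gamma_u}{2}(1-\bar\sigma^2)-\frac{K\Delta_u-\Gamma_u}{2(K-1)}\,V.\tag{3}$$
If $\varphi$ is nonincreasing and nonconstant, then $|\Gamma_2|\le\Delta_2$ and $\Delta_2>0$. The coefficient of $V$ is then nonzero for $u=2$. Passing to the product law keeps $\bar\sigma$ and sets $V=0$, so the loss is informative. ∎

Part (a) uses only exchangeability. It therefore also holds for the noise-averaged sum over distinct triplets of a fixed training set. For the unhinged loss, it gives the conclusion of [1] with no condition on the minimizer, the class sizes or $K$. It also covers the ramp, sigmoid and 0–1 ranking losses (ties counting $1/2$), and it preserves local as well as global minimizers.

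On balanced data, the risk of [11] is the mean of a batch loss, and their "additional risk" is its value on product laws. Lemma 2 thus shows that their sufficient condition is necessary for informative losses.

### 4.2 Triplet loss with the hinge function

The hinge satisfies $\varphi(u)+\varphi(-u)=2\alpha+[|u|-\alpha]_+$. By Proposition 1, it has no positive noise threshold that is valid for all training sets and model families. Equation (2) becomes
$$\hat R(f)=\lambda^2R(f)+B(f)+\frac{\alpha\,\mathbb Ew}{Z},\qquad B(f)=\frac{\mathbb E\big[w\,[\,|d_{13}-d_{12}|-\alpha\,]_+\big]}{2Z}\ge0.\tag{4}$$
Noise thus penalizes gaps wider than the margin. We now bound the damage this penalty can do to an expressive model.

**Definition 4.** Split the $K$ classes into $d$ groups whose sizes differ by at most one. Let $\tau$ be the fraction of pairs of distinct classes that share a group. If $K=ad+b$ with $0\le b<d$, then
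$$\tau=\frac{a(K-d+b)}{K(K-1)}\le\frac1d,$$
and $\tau=0$ exactly when $K\le d$.

**Proposition 2.** Consider the hinge triplet loss.

(a) Suppose that $y$ is a function of $x$, with arbitrary class probabilities, and that $\mathcal F$ contains all embeddings that are constant on each class. If $\hat R(f)\le\inf_{\mathcal F}\hat R+\varepsilon$, then
$$R(f)\le\alpha\tau+\varepsilon/\lambda^2.\tag{5}$$
If in addition $K\le e^{(d-1)/8}$, then
$$R(f)\le\alpha\,\frac{1-\lambda^2}{K\lambda^2}+\varepsilon/\lambda^2.\tag{6}$$

(b) Let $K>d$, let $x=y$ be uniform, and let $f_p$ minimize $\hat R$ over all embeddings at rate $p$. Then
$$\liminf_{p\uparrow1-1/K}R(f_p)\ \ge\ \frac{\alpha(K-d)}{2d(K-1)}\ \ge\ \frac{\alpha\tau}{4}.$$

*Proof.* (a) By (4), every $g\in\mathcal F$ satisfies
$$\lambda^2R(f)\le\lambda^2R(g)+B(g)+\varepsilon.\tag{7}$$

A regular simplex with $d$ vertices and edge $\alpha$ lies in $\mathbb R^{d-1}$ and has circumradius below 1. Centering it and appending a constant coordinate places it on $\mathbb S$. Partition the classes uniformly at random as in Definition 4, and let $g$ send each group to its own vertex. All distances are $0$ or $\alpha$, so $B(g)=0$. A clean triplet has loss $\alpha$ if its two classes share a group, and loss 0 otherwise. The mean of $R(g)$ over partitions is therefore $\alpha\tau$. Some partition has $R(g)\le\alpha\tau$, and (7) gives (5).

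For (6) we use Gilbert's greedy code. Put $D=d-1$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of $\{\pm1\}^D$. Greedy selection therefore yields $K$ words at mutual Hamming distance at least $D/4$. Scale them by $\alpha/\sqrt D$ and append the coordinate $\sqrt{1-\alpha^2}$. This gives $K$ points of $\mathbb S$ with mutual distances in $[\alpha,2\alpha]$.

Let $g$ send the classes to these points, so that $R(g)=0$. The integrand of $B(g)$ vanishes unless exactly one of $y_2,y_3$ equals $y_1$. This event has probability $2Z$, and on it the integrand is at most $q\alpha$ by Lemma 1. Hence $B(g)\le q\alpha$, and (7) gives (6).

Part (b) is proved in Section A.1. ∎

A clean triplet with $d_{13}\le d_{12}$ costs at least $\alpha$. Under the assumptions of (a), a noisy minimizer therefore misranks at most a fraction $1/d$ of the clean triplets. For $d=128$, $K=10^4$ and $p=1/2$, bound (6) lowers this to about $3\cdot10^{-4}$.

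For $K\le d$, every noisy minimizer is a clean minimizer. For $d<K\le e^{(d-1)/8}$ the best clean risk is still zero, so (b) shows that this conclusion fails at high noise.

### 4.3 Semi-hard mining

Random semi-hard mining, as defined in [1], matches each positive pair with a random negative of positive loss. Its batch loss is the sum, over positive pairs, of the mean hinge loss over these eligible negatives. A pair with no eligible negative contributes zero.

**Corollary 1.** For every batch size $m\ge3$, this loss is reversed at every $p\in(0,1-1/K)$.

*Proof.* On two points at distance $u\in(0,\alpha)$, every negative is eligible. The batch risk is then a fixed positive multiple of (3), with $\Gamma_u=0$ and $\Delta_u=u$. So the loss is informative.

Next take the product law with mass $1-\eta$ at $z$ and mass $\eta$ at $-z$. The derivative of its risk at $\eta=0$ is the sum, over batch members, of the expected change caused by moving that member alone to $-z$. Fix a positive pair that has a negative. Moving its positive adds 2 to its loss. Moving its negative subtracts $\alpha$ if there is only one negative. No other move changes its loss. The derivative is therefore positive, and Lemma 2 applies. ∎

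A two-sided window removes the problem. For each observed positive pair, draw a third sample at random. Keep it only if its observed label differs and $|d_{13}-d_{12}|<\alpha$. Wherever it exists, the resulting gradient is that of $\varphi(u)=\min\{[\alpha-u]_+,2\alpha\}$, which is symmetric.

## 5. Marginal loss under label noise

A pair loss has risk $R(f)=\mathbb E[\delta_{12}\,\ell_+(d_{12})+(1-\delta_{12})\,\ell_-(d_{12})]$, with $\ell_\pm$ bounded and measurable. Its noisy risk uses $\hat\delta_{12}$.

**Proposition 3.** Suppose $\ell_+-\ell_-$ is not constant on $[0,2]$. If $\ell_++(K-1)\ell_-$ is constant, the loss is tolerant at every $p<1-1/K$. Otherwise it is reversed at every $p\in(0,1-1/K)$.

*Proof.* Put $S=\ell_++(K-1)\ell_-$ and $G=\ell_+-\ell_-$. By (1),
$$\hat R(f)=\lambda^2R(f)+q\,\mathbb ES(d_{12}),$$
which proves the first claim.

For a two-point embedding as in (3), we have $\mathcal R(\mu)-\mathcal R(\mu^0)=(G(0)-G(u))V/(2K)$. So the loss is informative. On a product law the risk is $\mathbb ES(d_{12})/K$. If $S(u)\ne S(0)$, this differs between a point mass and the uniform law on two points at distance $u$. Lemma 2 then applies. ∎

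The auxiliary loss of [1] has $\ell_+(r)=r$ and $\ell_-(r)=\omega(2-r)$, where $\omega>0$ weights the negatives. It is tolerant exactly when $\omega=1/(K-1)$. The analysis in [1] uses the approximation $\omega=1/K$, for which some extra assumption is unavoidable.

Marginal loss has $\ell_+(r)=[r-\beta+\alpha]_+$ and $\ell_-(r)=\omega[\beta+\alpha-r]_+$. For $\alpha<\beta<2-\alpha$, no weight makes it tolerant, because $S$ is strictly increasing on $(\beta+\alpha,2)$. Capping both hinges at $2\alpha$ and taking $\omega=1/(K-1)$ gives $S=2\alpha$. The capped loss keeps all its global and local minimizers under noise.

## 6. Finite samples under label noise

So far the risk has been averaged over the noise. A learner, however, sees a single sample $(x_i,\hat y_i)_{i\le n}$. For $n\ge3$ and $M\ge2$, define
$$\Psi=\min\Big\{1,\ \sqrt{\frac{\log M}{n\lambda^2}}+\frac{\sqrt{K\log M}}{n\lambda^2}\Big\}.$$

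**Proposition 4.** There is an absolute constant $C$ such that the following hold for all $n\ge3$, $K\ge2$, $M\ge2$ and $0\le p<1-1/K$.

(a) Let $P$ be balanced, let $|\mathcal F|=M$, and let $\ell$ be symmetric with $|\ell-\bar\ell|\le\Delta$. Let $\hat f\in\mathcal F$ minimize the sum of $\ell(z_i,z_j,z_k)$ over distinct $i,j,k$ with $\hat y_i=\hat y_j\ne\hat y_k$. Then
$$\mathbb ER(\hat f)-\min_{\mathcal F}R\le C\Delta\Psi .$$

(b) Let $\ell=\varphi(d_{13}-d_{12})$ with $\varphi$ nonincreasing, and put $\Delta=(\varphi(-2)-\varphi(2))/2$. There is a family $\mathcal F$ of $M$ embeddings with the following property. For every learner that outputs a member $\hat f$ of $\mathcal F$, even one that is randomized and knows $p$, some balanced $P$ satisfies
$$\mathbb ER(\hat f)-\min_{\mathcal F}R\ge\Delta\Psi/200 .$$

The proofs are in Sections A.2 and A.3. For a symmetric loss with nonincreasing $\varphi$, the same $\Delta$ serves in both parts, so the bounds match.

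In particular, the minimax excess risk tends to zero if and only if
$$\frac{n\lambda^2}{\log M+\sqrt{K\log M}}\to\infty .$$
This is the finite-sample form of the threshold $p<1-1/K$.

## 7. Discussion

**Cap the loss on both sides.** The hinge ignores very easy triplets but keeps very hard ones, and this asymmetry creates the penalty $B$. Discarding both kinds makes the noisy risk an increasing affine function of the clean risk.

**Budget for noise and for classes.** Reaching a small excess risk $\varepsilon\Delta$ takes a number of samples of order
$$\lambda^{-2}\big(\varepsilon^{-2}\log M+\varepsilon^{-1}\sqrt{K\log M}\big).$$
Noise costs a factor $\lambda^{-2}$, although combining (2) with a generic concentration bound would give $\lambda^{-4}$. The number of classes enters only through $\sqrt K$.

**Scope.** All results assume independent uniform noise. Proposition 2 concerns the noise-averaged risk, so it does not rule out memorization of one noisy sample. Proposition 4 assumes balanced classes and a finite family, such as networks with finite-precision weights. We do not analyze whether gradient descent reaches a minimizer.

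## 8. Conclusion

We have characterized the triplet and pair losses that tolerate uniform label noise, bounded the worst-case clean risk of the hinge to within a factor of 4, and found the minimax rate of learning from noisy triplets. The exact constant for the hinge and the minimax rate under class-dependent noise remain open.

## A. Supplementary Material

### A.1 Proof of Proposition 2(b)

Here $Z=(K-1)/K^2$, and the embeddings form the compact set $\mathbb S^K$. Comparing $f_p$ with a constant map in (4) gives $B(f_p)\le\lambda^2\alpha$. By Lemma 1, the triple $(k,k,l)$ alone gives
$$B(f_p)\ge\frac{(1-\lambda)^3}{2K^3}\big[\|f_p(k)-f_p(l)\|-\alpha\big]_+ .$$
Hence every limit point $f$ of $f_p$, as $\lambda\to0$, has an image of diameter at most $\alpha$. Since $R$ is continuous, it suffices to bound $R(f)$ for such $f$.

We follow the proof of Jung's theorem; its link with variance is developed in [18]. Let the smallest ball containing the image have center $c$ and radius $r$. The center is a convex combination $\sum t_iv_i$ of image points on the boundary of the ball. Therefore
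$$2r^2=\sum_{i,j}t_it_j\|v_i-v_j\|^2\le\alpha^2\Big(1-\sum_it_i^2\Big).$$
In particular $r<1$, so $c\ne0$. The $v_i$ are unit vectors, so they lie in the hyperplane $2\langle v,c\rangle=1+\|c\|^2-r^2$. By Carathéodory's theorem, $d$ of them suffice to represent $c$. Then $\sum t_i^2\ge1/d$, and so $2r^2\le\alpha^2(1-1/d)$.

For independent uniform classes $k,l$,
$$\mathbb E\|f(k)-f(l)\|^2\le2\,\mathbb E\|f(k)-c\|^2\le2r^2.$$
Conditioning on $k\ne l$ multiplies the left side by $K/(K-1)$. The conditional mean is thus at most $\alpha^2(1-\tau_0)$, where $\tau_0=\frac{K-d}{d(K-1)}$. By Jensen's inequality,
$$R(f)\ge\alpha\big(1-\sqrt{1-\tau_0}\big)\ge\alpha\tau_0/2 .$$
Finally, $a\le K/d$ and $b\le K-d$ in Definition 4, so $\tau\le2\tau_0$. ∎

### A.2 Proof of Proposition 4(a)

After shifting and scaling, assume $\bar\ell=0$ and $|\ell|\le1$. Write $\xi=(x,\hat y)$, $\ell_f(x,x',x'')=\ell(f(x),f(x'),f(x''))$ and $t=\log(2M)\le2\log M$. The symbol $\lesssim$ hides absolute constants.

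We use Hoeffding's maximal inequality. For $M$ averages, each of $m$ independent terms in $[-a,a]$, the expected largest absolute deviation from the mean is at most $a\sqrt{2t/m}$.

**Step 1: centering.** Let $U(f)$ be the average of $(K\hat\delta_{ij}-1)\,\ell_f(x_i,x_j,x_k)$ over distinct $i,j,k$. Since $\bar\ell=0$, the sums of $\ell_f$ and of $\hat\delta_{ijk}\ell_f$ over these triples vanish. So $U$ is a positive multiple of the training objective. By (2), $\mathbb EU(f)=(1-1/K)\lambda^2R(f)$. Therefore
$$R(\hat f)-\min_{\mathcal F}R\le4\lambda^{-2}\max_f|U(f)-\mathbb EU(f)| .$$
It suffices to show
$$\mathbb E\max_f|U(f)-\mathbb EU(f)|\lesssim\lambda\sqrt{t/n}+\big(\sqrt{Kt}+t\big)/n.\tag{8}$$
Indeed, the excess risk never exceeds 2, and $t/(n\lambda^2)$ is at most its own square root when it is at most 1.

**Step 2: three independent blocks.** Let $m=\lfloor n/3\rfloor$. The statistic $U$ is the average, over permutations of the sample, of the statistic $W$ in which $i,j,k$ range over three disjoint blocks of size $m$. By Jensen's inequality it suffices to prove (8) for $W$. Call the blocks $(\xi_i)$, $(\xi'_j)$ and $(x''_k)$, and set
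$$g_f(x,x')=\frac1m\sum_k\ell_f(x,x',x''_k),\qquad \kappa_f(\xi,\xi')=\big(K\mathbf 1\{\hat y=\hat y'\}-1\big)\,g_f(x,x').$$
Then $|g_f|\le1$ and $W(f)=m^{-2}\sum_{ij}\kappa_f(\xi_i,\xi'_j)$.

By (1), the mean of $W(f)$ given the third block is
$$\theta_f=\lambda^2\,\mathbb E_{(x,y),(x',y')}\big[(K\mathbf 1\{y=y'\}-1)\,g_f(x,x')\big].$$
Since $\mathbb E|K\mathbf 1\{y=y'\}-1|\le2$, this is an average over $k$ of $m$ independent terms bounded by $2\lambda^2$. Hence $\mathbb E\max_f|\theta_f-\mathbb E\theta_f|\lesssim\lambda^2\sqrt{t/m}$. From now on we condition on the third block.

**Step 3: linear terms.** Let $\kappa_f^1=\mathbb E_{\xi'}\kappa_f$ and $\kappa_f^2=\mathbb E_\xi\kappa_f$. For each label $c$,
$$\mathbb E\big[K\mathbf 1\{\hat y'=c\}-1\mid x',y'\big]=\lambda\big(K\mathbf 1\{y'=c\}-1\big).$$
Thus $|\kappa^1_f|\le2\lambda$, and likewise $|\kappa_f^2|\le2\lambda$. With $\kappa_f^\circ=\kappa_f-\kappa_f^1-\kappa_f^2+\theta_f$,
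$$W(f)-\theta_f=\frac1m\sum_i\big(\kappa^1_f(\xi_i)-\theta_f\big)+\frac1m\sum_j\big(\kappa^2_f(\xi'_j)-\theta_f\big)+\frac1{m^2}\sum_{ij}\kappa_f^\circ(\xi_i,\xi'_j).$$
The first two terms contribute $\lesssim\lambda\sqrt{t/m}$ to the expected maximum.

**Step 4: the bilinear term.** We have $\kappa_f^\circ=(I-\mathbb E_\xi)(I-\mathbb E_{\xi'})\kappa_f$. Symmetrizing in each block in turn, with independent uniform signs $r_i,r'_j$, gives
$$\mathbb E\max_f\Big|\sum_{ij}\kappa_f^\circ(\xi_i,\xi_j')\Big|\le4K\,\mathbb E\max_f|S_f|+4\,\mathbb E\max_f|T_f|,\tag{9}$$
where
$$S_f=\sum_{i,j:\ \hat y_i=\hat y'_j}r_ir'_j\,g_f(x_i,x'_j),\qquad T_f=\sum_{i,j}r_ir'_j\,g_f(x_i,x'_j).$$

We need a standard Gaussian comparison (cf. [19]). Let $G$ be a matrix with $A$ entries, all in $[-1,1]$, and with singular values $s_l$. Let $\gamma$ be a standard Gaussian vector. If $\eta^2A\le1/2$, two applications of $\cosh v\le e^{v^2/2}$ give
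$$\mathbb Ee^{\eta r^\top Gr'}\le\mathbb Ee^{\eta\gamma^\top Gr'}\le\mathbb Ee^{\eta^2\|G^\top\gamma\|^2/2}=\prod_l(1-\eta^2s_l^2)^{-1/2}\le e^{\eta^2A}.\tag{10}$$

Let $N_c$ and $N'_c$ count the observed label $c$ in the two blocks. They are independent binomial variables with mean $s=m/K$. Put $A_c=N_cN'_c$ and fix $0<\eta\le1/(3s)$. Call $c$ *heavy* if $\eta^2A_c>1/2$, and *light* otherwise. This distinction does not depend on $f$.

Given the data, the parts of $S_f$ belonging to different labels are independent. Apply (10) to each light label and sum the exponential moments over $f$ and both signs. The light part of $S_f$ then has expected maximum at most $t/\eta+\eta\sum_cA_c$. Averaging over the data gives $t/\eta+\eta Ks^2$.

A heavy label contributes at most $A_c\le\sqrt2\,\eta A_c^{3/2}$. It also has $A_c>4s^2$, so one of its two counts exceeds $2s$. For either count $N$, the event $N>2s$ implies $N\le2(N-s)$ and $N\ge\max\{1,2s\}$. Hence
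$$\mathbb E\big[N^{3/2}\mathbf 1\{N>2s\}\big]\le\frac{4s}{\sqrt{\max\{1,2s\}}},\qquad \mathbb EN^{3/2}\le\sqrt{\mathbb EN\,\mathbb EN^2}\le s\sqrt{1+s}.$$
The product of these bounds is at most $5s^2$. So the heavy labels contribute at most $2\sqrt2\cdot5\,\eta Ks^2\le15\,\eta Ks^2$ in expectation.

Taking $\eta=\min\{1,\sqrt{t/K}\}/(3s)$, we obtain
$$\mathbb E\max_f|S_f|\le t/\eta+16\,\eta Ks^2\lesssim s\big(t+\sqrt{Kt}\big).$$
The same argument with a single label gives $\mathbb E\max_f|T_f|\lesssim mt$. By (9), the bilinear term contributes $\lesssim(t+\sqrt{Kt})/m$. Together with Steps 2 and 3, this proves (8). ∎

### A.3 Proof of Proposition 4(b)

**A testing bound.** Suppose that laws $Q_0,\dots,Q_M$ satisfy
$$\mathbb E_{Q_0}(dQ_j/dQ_0)^2\le M^{1/8}\qquad(1\le j\le M).\tag{11}$$
Let $E_j$ be the event that the learner outputs index $j$, counting its random seed as part of the data. We have $M^{1/8}-1\le M/8$, so Cauchy–Schwarz gives $Q_j(E_j)\le Q_0(E_j)+\sqrt{MQ_0(E_j)/8}$. The events are disjoint, and therefore
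$$\frac1M\sum_jQ_j(E_j)\le\frac1M+\frac1{\sqrt8}<\frac78 .$$
For a uniformly random true index $j$, the learner thus errs with probability at least $1/8$.

**The distributions.** Let $x=(\zeta,x^0,\dots,x^M)$ be uniform on $\{\pm1\}^{M+2}$. A *pattern* is a vector $v$ with $v_{2i}=-v_{2i-1}\in\{\pm1\}$ for $i\le\lfloor K/2\rfloor$, and with $v_K=0$ if $K$ is odd. For a function $b$ with $|b|\le1$ and $\mathbb Eb=0$, set
$$\Pr(y=k\mid x)=\frac{1+v_kb(x)}K,\qquad\text{so that}\qquad\Pr(\hat y=k\mid x)=\frac{1+\lambda v_kb(x)}K .$$
This distribution is balanced.

Fix a unit vector $z_0$, and let $f=\sigma z_0$ with $\sigma(x)=\pm1$ and $\mathbb E\sigma=0$. Then $\mathbb E[\sigma\mid y=k]=v_k\,\mathbb E[\sigma b]$. By (3) with $u=2$,
$$R(f)=\varphi(0)+\frac{\Gamma_2}2-\Lambda\,(\mathbb E[\sigma b])^2,\qquad \Lambda=\frac{2\lfloor K/2\rfloor}{K}\cdot\frac{K\Delta-\Gamma_2}{2(K-1)}\ge\frac\Delta3.\tag{12}$$
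In both constructions below, $\mathcal F=\{\sigma_jz_0:1\le j\le M\}$.

**First term.** Fix a pattern and let $\rho=\min\{1,\sqrt{\log M/(4n\lambda^2)}\}$. Define
$$(\sigma_j,b_j)=\begin{cases}(x^0,\ x^0)&\text{if }\zeta=1,\\ (x^j,\ \rho x^j)&\text{if }\zeta=-1.\end{cases}$$
Let $Q_j$ be the law of the noisy sample under $b_j$, and let $Q_0$ be its law when $\rho$ is replaced by 0.

The likelihood ratio of one observation is 1 if $\zeta=1$, and $1+\lambda\rho v_{\hat y}x^j$ otherwise. Its second moment is at most $1+\lambda^2\rho^2/2$. Since $e^{n\lambda^2\rho^2/2}\le M^{1/8}$, condition (11) holds.

Moreover, $\mathbb E[\sigma_ib_j]=(1+\rho\mathbf 1\{i=j\})/2$. By (12), a wrong index costs at least $\Lambda\rho/2$. For some $j$, the expected excess risk is therefore at least
$$\frac{\Lambda\rho}{16}\ge\frac\Delta{96}\min\Big\{1,\sqrt{\frac{\log M}{n\lambda^2}}\Big\}.\tag{13}$$

**Second term.** Let $\rho^2=\min\{1,\sqrt{K(\log M)/8}\,/(n\lambda^2)\}$, $\sigma_j=x^j$ and $b_j=\rho x^j$. As in [17], draw the pattern uniformly at random, once for the whole sample. Let $Q_j$ be the resulting mixture, and let $Q_0$ correspond to $b=0$.

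For independent patterns $v,v'$, the product $\langle v,v'\rangle$ is twice a sum of $\lfloor K/2\rfloor$ independent signs. Thus
$$\mathbb E_{Q_0}\Big(\frac{dQ_j}{dQ_0}\Big)^2=\mathbb E\Big(1+\frac{\lambda^2\rho^2\langle v,v'\rangle}K\Big)^n\le\Big(\cosh\frac{2n\lambda^2\rho^2}K\Big)^{\lfloor K/2\rfloor}\le e^{n^2\lambda^4\rho^4/K}\le M^{1/8}.$$
By (12), a wrong index costs $\Lambda\rho^2$ under every pattern. For some $j$ and $v$, the expected excess risk is therefore at least
$$\frac{\Lambda\rho^2}8\ge\frac\Delta{96}\min\Big\{1,\frac{\sqrt{K\log M}}{n\lambda^2}\Big\}.\tag{14}$$

The larger of the right sides of (13) and (14) is at least $\Delta\Psi/192$. Choosing the corresponding family completes the proof. ∎
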